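\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,algorithm,algpseudocode,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Distributed off-Policy Actor-Critic Learning of Stationary and\\ Globally Optimal Deterministic Policies with Minimax Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study agents that learn a common deterministic policy from one trajectory of a fixed behavioral policy, keeping their rewards and critics local and exchanging only policy parameters. The convergence theorem of Zhang and Zavlanos for this problem concerns the zeros of an approximate gradient, which need not be stationary points of the objective. We introduce a local critic with which policy consensus converges almost surely to true stationary points and, with more communication, to global maximizers. The critic requires smoothness and coverage in the action, but no regularity in the state and no model of the value function. When the behavioral chain mixes geometrically, both errors decay polynomially in the number of transitions. We determine the two optimal exponents for every discount factor by proving matching lower bounds, which apply to centralized methods as well.
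\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) computes control policies from observed transitions instead of a model. With continuous actions it is natural to search over deterministic policies \cite{silver}. Such policies do not explore, so the data come from a different, randomized behavioral policy. Off-policy gradient methods handle this mismatch in two ways. Semi-gradient methods \cite{degris,silver} ignore the change in the state distribution. They are simple, but they can move toward poor policies \cite{maei,imani}. Corrected methods \cite{maei,imani,cofpac} reweight the data by likelihood ratios. However, a deterministic policy has no likelihood ratio with respect to a behavioral density.

Methods for deterministic policies either work with a class of value functions \cite{xiong,haussmann}, so that their accuracy depends on this class, or replace the likelihood ratio by a kernel \cite{kz,ku}. For scalar actions, horizon $H$ and three derivatives in the action, Kallus and Uehara \cite{ku} estimate the policy gradient from $n$ trajectories with error $n^{-2/(H+6)}$. This exponent vanishes as $H$ grows. They obtain $n^{-2/7}$ when the ratios of the state distributions are bounded and sufficiently accurate estimates of these ratios, the value functions and their gradients are supplied.

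Our interest is in networks of agents with private rewards. Most distributed Actor-Critic methods run consensus on estimates of the global value or reward \cite{kzhang}. This approach has been extended to off-policy data \cite{suttle}, deterministic policies \cite{grosnit} and finite-time analysis \cite{luo}. When gradient oracles are available, consensus methods converge to stationary points \cite{bianchi} and, with annealing, converge in probability to global optimizers \cite{swenson}.

The closest work to ours is that of Zhang and Zavlanos \cite{zz}, where the critics stay local and consensus is run on the policy. Assuming bounded iterates and a Sard-type condition, their main theorem states almost sure (a.s.) convergence to the zeros of a semi-gradient, without a rate. We keep their objective, policy class and communication model, and change the critic. We prove a.s. convergence to stationary points of the objective itself (Theorem~\ref{thm:stat}) and to its global maximizers (Theorem~\ref{thm:glob}). Under geometric mixing, the errors after $n$ transitions are $O(n^{-\kappa})$ for every $\kappa$ below exponents $\kappa_1$ and $\kappa_0$, respectively, and no method has larger exponents (Theorem~\ref{thm:lower}). Function compatibility is not needed, a projection replaces the boundedness assumption, and the Sard-type condition is used only for stationarity without mixing. In exchange, we assume a known behavioral density that covers the target actions, and smoothness in the action of the kind used in \cite{ku}. We know of no earlier polynomial rate over an infinite horizon under these assumptions, even for one agent.

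Our critic uses complex-valued weights and analytic continuation. Complex analysis has been used for other minimax estimation problems in \cite{psw,pw}. Minimax exponents that balance coverage against forgetting were found by Hu and Wager \cite{hw} for policy evaluation with finitely many actions and partial observation.

Section~\ref{sec:prelim} describes the problem and recalls the interpolation results we use. Section~\ref{sec:pf} constructs the critic and the algorithms, and Section~\ref{sec:conv} proves their convergence. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ex} compares the limit sets on an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Reinforcement Learning Problem}
There are $N$ agents. The global state $s$ lies in a standard Borel space $\mathcal S$, the joint action is $a\in\mathbb R^m$, and $P(\cdot|s,a)$ is the unknown transition kernel. We write $Pv(s,a)=\int v(s')P(ds'|s,a)$. Actions are drawn from a fixed density $\beta(a|s)$, and $\rho^\beta$ is the resulting stationary state distribution. All agents observe the trajectory $s(0),a(0),s(1),\dots$, and only agent $i$ observes $r_i(\tau)=r_i(s(\tau),a(\tau))$.

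The policies are $\pi_\theta(s)=\phi(s)^T\theta$, where $\phi=[\phi_1,\dots,\phi_m]$ takes values in $\mathbb R^{d\times m}$, and $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. For $\gamma\in(0,1)$, let $V_{i,\theta}(s)$ be the expected discounted sum of the rewards $r_i$ under $\pi_\theta$, starting at $s$. As in \cite{zz}, we maximize
\[
J(\theta)=\sum_{i=1}^NJ_i(\theta),\qquad J_i(\theta)=\E_{s\sim\rho^\beta}[V_{i,\theta}(s)].
\]
We measure optimality and stationarity by
\begin{align*}
\Err_0(\theta)&=\max_{\theta'\in\Theta}J(\theta')-J(\theta),\\
\Err_1(\theta)&=\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta'-\theta\rangle .
\end{align*}
For $\nu\in\{0,1\}$, let $\Lambda_\nu=\{\theta\in\Theta:\Err_\nu(\theta)=0\}$. Thus $\Lambda_0$ is the set of global maximizers and $\Lambda_1$ is the set of stationary points of $J$ on $\Theta$. We write $\nabla^0J=J$ and $\nabla^1J=\nabla J$.

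\subsection{Actor Critic Method with Policy Consensus}
In communication round $t\ge1$, agent $j$ holds $\theta_j(t)\in\Theta$ and its Critic supplies a direction $w_j(t)$. The Actors then compute
\begin{equation}\label{eq:actor}
\begin{split}
x_j(t)&=\Pi_\Theta[\theta_j(t)+\alpha_tw_j(t)],\\
\theta_i(t+1)&=\textstyle\sum_j[W_t]_{ij}\,x_j(t),
\end{split}
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection and $W_t$ is a random weight matrix supported on the communication graph. In \cite{zz} there is no projection, and $w_j(t)$ is a sampled semi-gradient obtained from a compatible temporal difference critic.

\subsection{Complex Interpolation}
Let $(A_0,A_1)$ be complex Banach spaces, one continuously embedded in the other. Let $\mathcal A(A_0,A_1)$ consist of the bounded continuous maps $F$ from the strip $0\le\re z\le1$ to $A_0+A_1$ that are analytic in its interior and such that $y\mapsto F(j+\im y)$ is continuous into $A_j$ and vanishes at infinity, for $j=0,1$. Put
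\[
\|F\|=\max_{j=0,1}\sup_{y\in\mathbb R}\|F(j+\im y)\|_{A_j}.
\]
For $0<q<1$, Calder\'on's space $[A_0,A_1]_q$ is the set of values $F(q)$, with norm $\|x\|_q=\inf\{\|F\|:F(q)=x\}$.

Suppose that $A_0$ is dense in $A_1$ and $A_1$ is reflexive. Then $[A_0,A_1]_q^*=[A_0^*,A_1^*]_q$ with equal norms \cite[Cor.~4.5.2]{bl}. Call $f$ \emph{elementary} if it is a finite sum of terms $e^{\epsilon z^2+\lambda z}p$ with $\epsilon>0$, $\lambda\in\mathbb C$, $p\in A_0$. Such functions are dense in the Banach space $\mathcal A(A_0,A_1)$ \cite[Lemma~4.2.3]{bl}. Consequently, for $K\in[A_0^*,A_1^*]_q$,
\begin{equation}\label{eq:dual}
\|K\|_q=\sup\{|\langle K,f(q)\rangle|:f\text{ elementary},\|f\|<1\}.
\end{equation}

\section{Problem formulation}\label{sec:pf}

The Critic must recover the effect of the actions $\pi_\theta(s)$, which are almost never taken, from that of nearby actions. Let $U=[-1,1]^m$; a smaller neighborhood can be used by rescaling the actions. Fix an integer $k\ge2$ and $L>0$. We call probability measures $(\mu_u)_{u\in U}$ a \emph{smooth family} if, for every measurable complex $v$ with $|v|\le1$, the function $u\mapsto\int v\,d\mu_u$ is $C^k$ and its partial derivatives of orders $1,\dots,k$ are bounded by $L$.

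\begin{assumption}[Coverage]\label{as:cov}
The agents know $\beta$, and there is $0<b<2^{-m}$ such that $\beta(\pi_\theta(s)+u|s)\ge b$ for all $s$, $\theta\in\Theta$ and $u\in U$.
\end{assumption}

\begin{assumption}[Smoothness in the action]\label{as:smooth}
For all $s$ and $\theta\in\Theta$, the family $P(\cdot|s,\pi_\theta(s)+u)$, $u\in U$, is smooth. The functions $u\mapsto r_i(s,\pi_\theta(s)+u)$ have uniformly bounded $C^k(U)$ norms.
\end{assumption}

The condition on $P$ holds, for some $L$, if $s'=T(s,f(s,a)+\omega)$, where $\omega$ is a nondegenerate Gaussian vector, $T$ and $f$ are measurable, and $f$ is $C^k$ in $a$ with uniformly bounded derivatives. This includes the resource allocation model of \cite{zz}. Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the design parameters and on $N,m,\Theta,\gamma$ and the constants in the assumptions, but not otherwise on the problem.

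Let $\mathcal B$ be the set of mean functions $p(u)=\int\xi\,\mu_u(d\xi)$ of smooth families on the closed unit disc $\mathbb D\subset\mathbb C$. This set is convex, invariant under multiplication by $\mathbb D$, and bounded in $C^k(U;\mathbb C)$. It also contains every $p$ of small $C^k$ norm: put masses $\frac14\pm\frac12\re p(u)$ at $\pm1$ and $\frac14\pm\frac12\operatorname{Im}p(u)$ at $\pm\im$. Hence the Minkowski functional of $\mathcal B$ is an equivalent norm on $C^k(U;\mathbb C)$. We denote this normed space by $X_0$. Its norm dominates the supremum norm, and its open unit ball lies in $\mathcal B$. Pushing $P$ forward by $v/\|v\|_\infty$ shows that
\begin{equation}\label{eq:contr}
\|Pv(s,\pi_\theta(s)+\cdot)\|_{X_0}\le\|v\|_\infty .
\end{equation}

Let $X_1=L^2(U,b\,du)$. Its dual $X_1^*\subset X_0^*$ consists of the kernels $K$, with $\langle K,p\rangle=\int_UKp\,du$ and $\|K\|_{X_1^*}^2=\int_U|K|^2du/b$. Define $\delta_0,\dots,\delta_m\in X_0^*$ by $\langle\delta_0,p\rangle=p(0)$ and $\langle\delta_l,p\rangle=\partial_lp(0)$. Finally, let
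\[
q_\nu=\frac{2(k-\nu)}{2k+m},\qquad M(q)=\|\delta_0\|_{[X_0^*,X_1^*]_q}.
\]

\begin{lemma}\label{lem:M}
The space $[X_0^*,X_1^*]_q$ contains $\delta_0$ if $q<q_0$, and contains $\delta_1,\dots,\delta_m$ if $q<q_1$. For $0<q<q'<q_0$,
\begin{equation}\label{eq:M}
(2^mb)^{-q/2}\le M(q)\le M(q')^{q/q'}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $l$, and let $\nu=0$ if $l=0$ and $\nu=1$ otherwise. By the Riesz theorem, there is a polynomial $K$ on $U$ that agrees with $\delta_l$ as a functional on polynomials of degree less than $k$. Extend it by zero, and set $K_j(u)=2^{j(m+\nu)}K(2^ju)$ for $j\ge0$ and $K_{-1}=0$. Taylor's formula and a change of variables give
\[
\|K_j-\delta_l\|_{X_0^*}\le C2^{-j(k-\nu)},\quad\|K_j\|_{X_1^*}\le C2^{j(m/2+\nu)}.
\]
Therefore, the $j$th term of
\begin{equation}\label{eq:series}
\sum_{j\ge0}e^{(z-q)^2}2^{-j(k+m/2)(z-q)}(K_j-K_{j-1})
\end{equation}
has norm at most $C2^{-j(k+m/2)(q_\nu-q)}$ in $\mathcal A(X_0^*,X_1^*)$. For $q<q_\nu$ the series converges, and its value at $z=q$ is $\delta_l$.

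Let $f$ be elementary with $\|f\|<1$. Then $|f(\im y)(0)|\le1$. Applying \eqref{eq:dual} to vertical translates of $f$ gives $|f(q'+\im y)(0)|\le M(q')$. The three lines theorem and \eqref{eq:dual} yield the upper bound in \eqref{eq:M}. For the lower bound, apply \eqref{eq:dual} to $(1-\epsilon)e^{\epsilon(z^2-1)}(2^mb)^{-z/2}$, which is constant in $u$, and let $\epsilon\to0$.
\end{proof}

We can now define the two exponents,
\begin{equation}\label{eq:kappa}
\kappa_\nu=\tfrac12\sup\{q\in(0,q_\nu):\gamma M(q)<1\},\quad\nu=0,1.
\end{equation}
They depend only on $\gamma,m,k,L,b$. By \eqref{eq:M}, we have $\gamma M(q)<1$ for all $q<2\kappa_\nu$, $\kappa_1=\min\{\kappa_0,\frac{k-1}{2k+m}\}$, and
\begin{align*}
\kappa_1&\ge\frac{k-1}{2k+m}\min\Big\{1,\frac{\log(1/\gamma)}{\log M(q_1)}\Big\},\\
\kappa_0&\le\frac{\log(1/\gamma)}{\log(1/(2^mb))}.
\end{align*}
Both exponents are thus positive, and are of order $1-\gamma$ as $\gamma\to1$. For $\gamma\le1/M(q_1)$ we have $\kappa_1=\frac{k-1}{2k+m}$, which is $2/7$ for the values $k=3$, $m=1$ of \cite{ku}.

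Next, we construct an estimate of $\nabla^\nu J_i$ from $n$ transitions. Fix $q\in(0,2\kappa_\nu)$, and choose $F_0\in\mathcal A(X_0^*,X_1^*)$ with
\begin{equation}\label{eq:F0}
F_0(q)=\delta_0,\qquad\gamma\|F_0\|<1 .
\end{equation}
If $\nu=1$, let $F_1,\dots,F_m$ be given by \eqref{eq:series}. These choices are made in advance and do not involve $P$ or the rewards. For $\re z=1$, each $F_l(z)$ is a kernel. We take it jointly measurable in $(z,u)$ and zero outside $U$. With $u(\tau)=a(\tau)-\pi_\theta(s(\tau))$, define the weights
\begin{align*}
c_\tau(z)&=\frac{F_0(z)(u(\tau))}{\beta(a(\tau)|s(\tau))},\\
\dot c_\tau(z)&=\sum_{l=1}^m\frac{\phi_l(s(\tau))F_l(z)(u(\tau))}{\beta(a(\tau)|s(\tau))}.
\end{align*}
For $H=\lceil\log(2n)/\log(1/\gamma)\rceil$, the weighted returns of agent $i$ are
\begin{align*}
Y^0_\tau(z)&=\sum_{h<H}\gamma^hr_i(\tau+h)\prod_{j=0}^hc_{\tau+j}(z),\\
Y^1_\tau(z)&=\sum_{h<H}\gamma^hr_i(\tau+h)\sum_{l=0}^h\dot c_{\tau+l}(z)\prod_{\substack{0\le j\le h\\ j\ne l}}c_{\tau+j}(z).
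\end{align*}
We continue them to the point $z=q$ by a formula of Carleman type:
\begin{align*}
\omega_n(z)&=n^{(z-q)/2}e^{(z-q)^2}/(z-q),\\
Z_\tau&=\re\frac1{2\pi}\int_{\mathbb R}\omega_n(1+\im y)Y_\tau^\nu(1+\im y)\,dy .
\end{align*}
Let $\tilde Z_\tau$ be $Z_\tau$ with each coordinate clipped to $[-\chi_n,\chi_n]$, where $\chi_n=n^{1-q/2}$. Let $\Theta_n\subset\Theta$ be a $1/n$-net with at most $Cn^d$ points. For $\theta\in\Theta_n$, the Critic returns
\begin{equation}\label{eq:critic}
w^\nu_{i,n}(\theta)=\Pi_G\Big[\frac1n\sum_{0\le\tau\le n-H}\tilde Z_\tau\Big],
\end{equation}
where $\Pi_G$ projects onto the centered ball whose radius $G$ is given in Lemma~\ref{lem:V}. For other $\theta$, it returns the value at a nearest point of $\Theta_n$.

Algorithm~\ref{alg:stat} uses this Critic for gradient ascent. Algorithm~\ref{alg:glob} applies the same update \eqref{eq:actor} along chords of $\Theta$ to select the better endpoint, with small random perturbations to break ties. In both, every message is a point of $\Theta$.

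\begin{algorithm}[t]
\caption{Policy consensus for a stationary policy}\label{alg:stat}
\begin{algorithmic}[1]
\Require $0<2\kappa<q<2\kappa_1$ and $\theta_i(1)\in\Theta$. Set $\vartheta=\min\{1,1/(2q)\}$, $n_t=\lceil t^\vartheta\rceil$, $\alpha_t=t^{2\kappa\vartheta-1}$.
\For{$t=1,2,\dots$}
\State Extend the trajectory under $\beta$ to $n_t$ transitions.
\State Agent $i$ computes $w_i(t)=w^1_{i,n_t}(\theta_i(t))$.
\State The agents perform the update \eqref{eq:actor}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Policy consensus for an optimal policy}\label{alg:glob}
\begin{algorithmic}[1]
\Require $0<2\kappa<q<2\kappa_0$.
\For{$n=2,4,8,\dots$}
\State Extend the trajectory under $\beta$ to $n$ transitions. Write $\Theta_n=\{y_1,\dots,y_I\}$ and set $T=(In)^5$.
\State For each $y\in\Theta_n$, agent $i$ obtains $v_i(y)$ by adding an independent uniform variable on $[0,1/n]$ to $w^0_{i,n}(y)$. It sets $\hat\theta_i=y_1$.
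\For{$l=2,\dots,I$}
\State Starting at $\theta_i=(\hat\theta_i+y_l)/2$, run $T$ rounds of \eqref{eq:actor} with step $\alpha=1/(4(G+1)T)$ and directions $w_i=(v_i(y_l)-v_i(\hat\theta_i))(y_l-\hat\theta_i)$.
\State If $\theta_i$ is closer to $y_l$ than to $\hat\theta_i$, set $\hat\theta_i=y_l$.
\EndFor
\State Agent $i$ outputs $\hat\theta_i(n)=\hat\theta_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We first bound the error of the Critics uniformly over $\Theta$, which makes a two-time scale argument unnecessary. We then control the disagreement and the average of the Actors. Assumptions~\ref{as:cov} and \ref{as:smooth} and the next three assumptions hold throughout this section.

\begin{assumption}\label{as:erg}
For every bounded measurable $v$, we have $\frac1n\sum_{\tau<n}v(s(\tau))\to\E_{\rho^\beta}[v]$ a.s.
\end{assumption}
This is the ergodic theorem for a positive Harris recurrent chain. Aperiodicity is not required.

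\begin{assumption}\label{as:feat}
The features $\phi$ are measurable and bounded.
\end{assumption}

Let $\mathcal F_t$ be generated by everything observed or drawn before the exchange in round $t$, and let $J_\perp=\mathrm{Id}-\frac1N\mathbf 1\mathbf 1^T$.

\begin{assumption}\label{as:W}
The matrices $W_t$ are nonnegative, $W_t\mathbf 1=\mathbf 1$, $\mathbf 1^T\E[W_t|\mathcal F_t]=\mathbf 1^T$, and $\|\E[W_t^TJ_\perp W_t|\mathcal F_t]\|\le\rho_W<1$.
\end{assumption}
This is the communication model of \cite{bianchi,zz} in conditional form. The matrices need not be doubly stochastic. The following assumption is used only where stated.

\begin{assumption}[Mixing]\label{as:mix}
For some $C_0<\infty$ and $\varrho<1$, and every initial state, the law of $s(\tau)$ is within $C_0\varrho^\tau$ of $\rho^\beta$ in total variation.
\end{assumption}

For fixed $i,\theta$ and $K\in X_0^*$, define
\begin{align*}
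T_Kv(s)&=\langle K,Pv(s,\pi_\theta(s)+\cdot)\rangle,\\
R_K(s)&=\langle K,r_i(s,\pi_\theta(s)+\cdot)\rangle .
\end{align*}
These are measurable in $s$, because point evaluations generate the Borel $\sigma$-algebra of the separable space $X_0$. By \eqref{eq:contr} and Assumption~\ref{as:smooth},
\begin{equation}\label{eq:TK}
\|T_Kv\|_\infty\le\|K\|_{X_0^*}\|v\|_\infty,\quad\|R_K\|_\infty\le C\|K\|_{X_0^*}.
\end{equation}

\begin{lemma}\label{lem:V}
There are constants $G,\ell>0$ such that, for all $i$ and $s$, both $V_{i,\theta}(s)$ and $\nabla_\theta V_{i,\theta}(s)$ are bounded by $G$ and are $\ell$-Lipschitz on $\Theta$. The same holds for $J_i$ and $\nabla J_i=\E_{\rho^\beta}[\nabla_\theta V_{i,\theta}]$.
\end{lemma}
\begin{proof}
We have $V_{i,\theta}=\sum_{h\ge0}\gamma^hT_{\delta_0}^hR_{\delta_0}$, where $\|T_{\delta_0}\|=1$. Since $k\ge2$, Taylor's formula shows that $T_{\delta_0}$ and $R_{\delta_0}$ are differentiable in $\theta$, in the operator and supremum norms. Their derivatives $\sum_l\phi_lT_{\delta_l}$ and $\sum_l\phi_lR_{\delta_l}$ are bounded and Lipschitz. By the product rule, the gradient of the $h$th term is bounded by $C(h+1)\gamma^h$ and has Lipschitz constant at most $C(h+1)^2\gamma^h$. Both bounds are summable.
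\end{proof}

Let $\varepsilon_n=\max_i\sup_{\theta\in\Theta}\|w^\nu_{i,n}(\theta)-\nabla^\nu J_i(\theta)\|$, so that $\varepsilon_n\le2G$.

\begin{lemma}\label{lem:critic}
Let $\nu\in\{0,1\}$ and $0<q<2\kappa_\nu$. Then $\varepsilon_n\to0$ a.s. Under Assumption~\ref{as:mix}, for every initial distribution,
\[
\mathbb P\big(\varepsilon_n>Cn^{-q/2}\log^2(2n)\big)\le n^{-2}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and $\theta\in\Theta_n$, and let $\mathcal H_\tau=\sigma(s(0),a(0),\dots,s(\tau))$.

\emph{Second moment.} For $\re z=1$, Assumption~\ref{as:cov} gives
\[
\E[|c_\tau(z)|^2|\mathcal H_\tau]\le\int_U\frac{|F_0(z)(u)|^2}{b}\,du\le\|F_0\|^2 .
\]
Similarly, $\E[\|\dot c_\tau(z)\|^2|\mathcal H_\tau]\le C$ if $\nu=1$. The reward $r_i(\tau)$ is bounded whenever $u(\tau)\in U$. By successive conditioning, the $h$th term of $Y^\nu_\tau(z)$ has conditional $L^2$ norm at most $C(h+1)(\gamma\|F_0\|)^h$. This is summable by \eqref{eq:F0}. Minkowski's inequality then yields
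\begin{equation}\label{eq:var}
\E[\|Z_\tau\|^2|\mathcal H_\tau]\le Cn^{1-q}=C\chi_n^2/n .
\end{equation}

\emph{Bias.} On the whole strip, define
\[
\Psi^0(z)=\sum_{h<H}\gamma^hT_{F_0(z)}^hR_{F_0(z)}.
\]
Define $\Psi^1(z)$ by the product rule. That is, in the $h$th term, sum over the $h+1$ ways of replacing one factor by $\sum_l\phi_lT_{F_l(z)}$ or, for the last factor, by $\sum_l\phi_lR_{F_l(z)}$. For every $s$, the function $\Psi(z)=\Psi^\nu(z)(s)$ is continuous on the strip and analytic inside. The three lines theorem and \eqref{eq:TK} will only be needed through two facts: $\Psi$ is bounded on the strip, being a finite sum of multilinear expressions in the $F_l(z)$, and
\[
\|\Psi(\im y)\|\le C\sum_{h\ge0}(h+1)(\gamma\|F_0\|)^h\le C .
\]
Take $s=s(\tau)$. On $\re z=1$ the denominators of the weights cancel the behavioral density, so $\Psi(z)=\E[Y^\nu_\tau(z)|\mathcal H_\tau]$. At $z=q$ we have $F_l(q)=\delta_l$, so $\Psi(q)$ is the series for $\nabla^\nu V_{i,\theta}(s)$ truncated at $H$. The omitted tail is at most $CH/n$.

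The function $\omega_n$ has a single pole, at $q$, with residue one, and has Gaussian decay in the strip. By the residue theorem,
\[
\Psi(q)=\frac1{2\pi}\int_{\mathbb R}\big[(\omega_n\Psi)(1+\im y)-(\omega_n\Psi)(\im y)\big]dy .
\]
The real part of the first integral is $\E[Z_\tau|\mathcal H_\tau]$, and the second is at most $Cn^{-q/2}$ in norm. By \eqref{eq:var}, clipping changes the conditional mean by at most $Cn^{1-q}/\chi_n=Cn^{-q/2}$. Hence
\begin{equation}\label{eq:bias}
\|\E[\tilde Z_\tau|\mathcal H_\tau]-\nabla^\nu V_{i,\theta}(s(\tau))\|\le Cn^{-q/2}.
\end{equation}

\emph{Concentration.} Freedman's inequality \cite{freedman} states that a real martingale started at zero, with increments bounded by $c$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2cx/3))$. Consider at most $n$ real variables $A_\tau$ such that $A_\tau$ is $\mathcal H_{\tau+B}$-measurable, $|A_\tau|\le C\chi_n$ and $\E[A_\tau^2|\mathcal H_\tau]\le C\chi_n^2/n$. Within each residue class modulo $B$, the variables $A_\tau-\E[A_\tau|\mathcal H_\tau]$ are martingale differences. Thus, for $x\ge1$,
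\begin{equation}\label{eq:conc}
\frac1n\Big|\sum_\tau(A_\tau-\E[A_\tau|\mathcal H_\tau])\Big|\le Bxn^{-q/2}
\end{equation}
except with probability $2Be^{-x/C}$.

Apply this to the coordinates of $\tilde Z_\tau$ with $B=H$ and $x=C\log(2n)$, and take a union bound over the agents, the coordinates and $\Theta_n$. The indices omitted in \eqref{eq:critic} contribute at most $CH/n$, rounding to $\Theta_n$ contributes at most $\ell/n$, and $\Pi_G$ does not increase the error. With \eqref{eq:bias} we obtain, except with probability $n^{-2}/2$,
\[
\varepsilon_n\le Cn^{-q/2}\log^2(2n)+\varepsilon_n',
\]
where
\[
\varepsilon_n'=\max_{i,\,\theta\in\Theta_n}\Big\|\frac1n\sum_{\tau<n}\nabla^\nu V_{i,\theta}(s(\tau))-\nabla^\nu J_i(\theta)\Big\|.
\]
Assumption~\ref{as:erg}, applied on a countable dense subset of $\Theta$, and the Lipschitz bounds of Lemma~\ref{lem:V} show that $\varepsilon_n'\to0$ a.s. The first claim follows from the Borel--Cantelli lemma.

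Under Assumption~\ref{as:mix}, apply \eqref{eq:conc} to the coordinates of $\nabla^\nu V_{i,\theta}(s(\tau+B))$ with $B=\lceil C\log(2n)\rceil$. Their conditional means are within $C/n$ of $\nabla^\nu J_i(\theta)$, and the shift by $B$ changes the average by at most $CB/n$. The same union bound gives $\varepsilon_n'\le Cn^{-q/2}\log^2(2n)$ except with probability $n^{-2}/2$.
\end{proof}

We turn to the Actors. A bar denotes the average over the agents, and $\theta_\perp$ is the stacked vector of the differences $\theta_i-\bar\theta$. The next estimate is of the type used in \cite{bianchi,zz}.

\begin{lemma}\label{lem:cons}
Suppose $\|w_j(t)\|\le G'$ in \eqref{eq:actor}. Let $u_t=(\E\|\theta_\perp(t)\|^2)^{1/2}$ and $\xi(t)=\bar\theta(t+1)-\bar x(t)$. Then $\E[\xi(t)|\mathcal F_t]=0$ and
\begin{align*}
u_{t+1}&\le\sqrt{\rho_W}\,(u_t+\sqrt NG'\alpha_t),\\
\E\|\xi(t)\|^2&\le(u_t+\sqrt NG'\alpha_t)^2 .
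\end{align*}
If $\sum_t\alpha_t^2<\infty$, then $\sum_t\E[\|\theta_\perp(t)\|^2+\|\xi(t)\|^2]\le C$. In particular, a.s., $\theta_\perp(t)\to0$ and $\sum_t\xi(t)$ converges.
\end{lemma}
\begin{proof}
The iterates stay in $\Theta$ by convexity. Hence $\|x_j(t)-\theta_j(t)\|\le G'\alpha_t$ and $\|x_\perp(t)\|\le\|\theta_\perp(t)\|+\sqrt NG'\alpha_t$. Assumption~\ref{as:W} gives $\E[\|\theta_\perp(t+1)\|^2|\mathcal F_t]\le\rho_W\|x_\perp(t)\|^2$. Moreover, $\xi(t)=\frac1N\sum_{i,j}[W_t]_{ij}(x_j(t)-\bar x(t))$ is a convex combination whose coefficients have conditional mean $1/N$. So it is centered and $\|\xi(t)\|\le\|x_\perp(t)\|$. This proves both inequalities. The first bounds $u_t$ by a geometric sequence plus the convolution of $(\alpha_t)$ with a geometric sequence, which is square summable. The last claim follows from $L^2$ martingale convergence.
\end{proof}

To handle the projection, we use the Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy \cite{dd}. With $\bar J=J/N$ and $x\in\Theta$, let
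\[
\Phi(x)=\max_{y\in\Theta}\{\bar J(y)-\ell\|y-x\|^2\}.
\]
The maximand is strongly concave, so its maximizer $y(x)$ is unique and continuous in $x$. Put $D(x)=\|y(x)-x\|$ and $D_t=D(\bar\theta(t))$.

\begin{lemma}\label{lem:ascent}
We have $\Err_1\le CD$ on $\Theta$. Moreover, Algorithm~\ref{alg:stat} satisfies
\begin{equation}\label{eq:ascent}
\Phi(\bar\theta(t+1))\ge\Phi(\bar\theta(t))+\alpha_t(\ell^2D_t^2-\varepsilon_{n_t}^2)-\eta_t,
\end{equation}
where $\sum_t\eta_t$ converges a.s. and $\sum_t|\E\eta_t|\le C$.
\end{lemma}
\begin{proof}
Optimality of $y=y(x)$ means that
\[
\langle\nabla\bar J(y)-2\ell(y-x),x'-y\rangle\le0\quad\text{for all }x'\in\Theta .
\]
Thus $\Err_1(y)\le CD(x)$, and the first claim follows since $\Err_1$ is Lipschitz. Taking $x'=x$ and using Lemma~\ref{lem:V} gives $\langle\nabla\bar J(x),y-x\rangle\ge\ell D(x)^2$.

Now drop the index $t$, and let $y=y(\bar\theta)$ and $\varepsilon=\varepsilon_{n_t}$. Since $\|w_j\|\le G$ and $\|w_j-\nabla J_j(\bar\theta)\|\le\varepsilon+\ell\|\theta_\perp\|$,
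\begin{align*}
\frac1N\sum_j\langle w_j,y-\theta_j\rangle&\ge\ell D^2-\varepsilon D-C\|\theta_\perp\|\\
&\ge\frac{\ell D^2}2-\frac{\varepsilon^2}{2\ell}-C\|\theta_\perp\|.
\end{align*}
By convexity and nonexpansiveness of $\Pi_\Theta$,
\begin{align*}
\|\bar x-y\|^2&\le\frac1N\sum_j\|\theta_j+\alpha w_j-y\|^2\\
&\le D^2-\alpha\ell D^2+\alpha\varepsilon^2/\ell+C(\alpha^2+\|\theta_\perp\|^2).
\end{align*}
Inserting this in $\Phi(\bar x+\xi)\ge\bar J(y)-\ell\|\bar x+\xi-y\|^2$ gives \eqref{eq:ascent} with
\[
\eta=C(\alpha^2+\|\theta_\perp\|^2)+\ell\|\xi\|^2+2\ell\langle\bar x-y,\xi\rangle .
\]
Because $2\kappa\vartheta<q\vartheta\le1/2$, we have $\sum_t\alpha_t^2<\infty$. By Lemma~\ref{lem:cons}, the last term of $\eta$ is a martingale difference with summable variances, and the other terms have summable expectations.
\end{proof}

Without mixing, we need the analogue of the Sard-type condition in \cite{bianchi,zz}.

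\begin{assumption}\label{as:sard}
The set $J(\Lambda_1)\subset\mathbb R$ has empty interior.
\end{assumption}

\begin{theorem}\label{thm:stat}
Let Assumptions~\ref{as:cov}, \ref{as:smooth} and \ref{as:erg}--\ref{as:W} hold, and run Algorithm~\ref{alg:stat} with any $\kappa\in(0,\kappa_1)$.

(a) Under either Assumption~\ref{as:mix} or Assumption~\ref{as:sard}, a.s., $\theta_\perp(t)\to0$ and every $\theta_i(t)$ converges to the set $\Lambda_1$.

(b) Under Assumption~\ref{as:mix}, for all $i$ and $T$,
\[
\frac1T\sum_{t=1}^T\E[\Err_1(\theta_i(t))^2]\le Cn_T^{-2\kappa},
\]
and the same average without expectations is $o(n_T^{-2\kappa})$ a.s.
\end{theorem}
\begin{proof}
We start with (b). By Lemma~\ref{lem:critic},
\begin{equation}\label{eq:sum}
\sum_t\alpha_t\E\varepsilon_{n_t}^2\le C\sum_tt^{-1-(q-2\kappa)\vartheta}\log^4(2t)\le C .
\end{equation}
Since $\Phi$ is bounded, summing \eqref{eq:ascent} gives $\sum_t\alpha_t\E D_t^2\le C$. Also $\Err_1(\theta_i(t))\le C(D_t+\|\theta_\perp(t)\|)$, so
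\[
\E\sum_t\alpha_t\Err_1(\theta_i(t))^2\le C .
\]
The steps decrease and $T\alpha_T\ge cn_T^{2\kappa}$, which proves the bound in expectation. The series is a.s. finite, and Kronecker's lemma gives the a.s. bound.

For (a), we argue on the event of probability one on which the limits in Lemmas~\ref{lem:critic}--\ref{lem:ascent} hold. Let $\Phi_t=\Phi(\bar\theta(t))-\sum_{t'\ge t}\eta_{t'}$. This sequence is bounded, $\Phi_t-\Phi(\bar\theta(t))\to0$, and
\begin{equation}\label{eq:mono}
\Phi_{t+1}-\Phi_t\ge\alpha_t(\ell^2D_t^2-\varepsilon_{n_t}^2).
\end{equation}
We claim that $\Phi_t$ converges. Under Assumption~\ref{as:mix}, the sequence $\Phi_t+\sum_{t'<t}\alpha_{t'}\varepsilon_{n_{t'}}^2$ is nondecreasing and a.s. bounded by \eqref{eq:sum}, which proves the claim.

Under Assumption~\ref{as:sard}, we use the usual level crossing argument. Suppose $\liminf\Phi_t<\limsup\Phi_t$. The compact set $\Phi(\{D=0\})$ lies in $\bar J(\Lambda_1)$, so it misses some interval $[v,v']$, $v<v'$, strictly between these limits. By compactness, $D(x)$ is bounded away from zero when $\Phi(x)$ is near $[v,v']$. For large $t$, \eqref{eq:mono} then shows that $\Phi_t\in[v,v']$ implies $\Phi_{t+1}\ge\Phi_t$, and that $\Phi_t>v'$ implies $\Phi_{t+1}\ge v$. Hence $\Phi_t\ge v$ eventually, a contradiction.

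Finally, suppose that $D_t\ge2c>0$ infinitely often. We have $\|\bar\theta(t+1)-\bar\theta(t)-\xi(t)\|\le G\alpha_t$, the series $\sum_t\xi(t)$ converges, $D$ is uniformly continuous, and $\sum_t\alpha_t=\infty$. So there is $\delta>0$ such that every large $t$ with $D_t\ge2c$ begins a block of rounds of total step size at least $\delta$ on which $D\ge c$. By \eqref{eq:mono}, $\Phi_t$ gains at least $\delta\ell^2c^2/2$ over each late block, contradicting its convergence. Thus $D_t\to0$ and $\Err_1(\theta_i(t))\to0$. Continuity of $\Err_1$ and compactness of $\Theta$ finish the proof.
\end{proof}

In particular, a uniformly chosen iterate has expected error at most $Cn^{-\kappa}$ after $n$ transitions. For global optimality, the guarantee holds for the last output, and Assumption~\ref{as:sard} is never needed.

\begin{theorem}\label{thm:glob}
Let Assumptions~\ref{as:cov}, \ref{as:smooth} and \ref{as:erg}--\ref{as:W} hold, and run Algorithm~\ref{alg:glob} with any $\kappa\in(0,\kappa_0)$. Then, a.s., $\hat\theta_1(n)=\dots=\hat\theta_N(n)$ for all large $n$, and $\hat\theta_i(n)$ converges to the set $\Lambda_0$ of global maximizers. Under Assumption~\ref{as:mix}, moreover, $\E[\Err_0(\hat\theta_i(n))]\le Cn^{-\kappa}$ and $\Err_0(\hat\theta_i(n))=o(n^{-\kappa})$ a.s.
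\end{theorem}
\begin{proof}
Fix $n$ and let $\delta=(In)^{-2}$. Given the data and all perturbations except that of $v_1(y)$, the average $\bar v(y)$ has density at most $Nn$. Hence the values of $\bar v$ on $\Theta_n$ are pairwise more than $\delta$ apart, except with probability $I^2Nn\delta=N/n$. Suppose this separation holds.

Consider a comparison that all agents enter with the same $\hat\theta$, and condition on the past at its start. Let $g_i=v_i(y_l)-v_i(\hat\theta)$, so $|g_i|\le2(G+1)$. The iterates have the form
\[
\theta_i=(\hat\theta+y_l)/2+\lambda_i(y_l-\hat\theta),
\]
with $|\lambda_i|\le2(G+1)\alpha T=1/2$, so the projection is inactive. Apply Lemma~\ref{lem:cons} conditionally, with zero initial disagreement and $G'=2(G+1)\|y_l-\hat\theta\|$. At the end of the comparison, $\E|\lambda_i-\bar\lambda|^2\le C\alpha^2$, and $\bar\lambda-\alpha T\bar g$ is a sum of $T$ martingale differences with second moments at most $C\alpha^2$. Therefore,
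\[
\E|\lambda_i/(\alpha T)-\bar g|^2\le C/T .
\]
Since $|\bar g|>\delta$, Chebyshev's inequality shows that all agents select the endpoint with the larger $\bar v$, except with probability $C/(T\delta^2)$.

Summing over the possible first failures gives probability at most $CI/(T\delta^2)=C/n$. So, except with probability $C/n$, all agents output the maximizer of $\bar v$ on $\Theta_n$, and then $\Err_0(\hat\theta_i(n))\le2N\varepsilon_n+C/n$. These probabilities are summable over $n=2,4,8,\dots$. All claims now follow from Lemma~\ref{lem:critic}, the Borel--Cantelli lemma and the continuity of $\Err_0$ on the compact set $\Theta$.
\end{proof}

We close this section with three remarks on implementation. First, if $\kappa<1/4$ we may take $q\le1/2$, and Algorithm~\ref{alg:stat} then uses one exchange per transition. Algorithm~\ref{alg:glob} is an exhaustive search with $n^{O(d)}$ exchanges, and we make no claim about its efficiency in communication.

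Second, the Critic replays the stored trajectory. Under Assumption~\ref{as:mix}, round $t$ may instead use a fresh block of $n_t$ transitions, of which only the last $H$ are kept in memory. Lemma~\ref{lem:critic} applies to each block and $\sum_tn_t^{-2}<\infty$. Theorem~\ref{thm:stat} therefore remains true, with $O(T^{1+\vartheta})$ transitions in total.

Third, for $q$ near $2\kappa_\nu$ the function $F_0$ is specified only as a near minimizer in the definition of $M(q)$. For small $q$ it can be written down. In \eqref{eq:series}, replace the terms with $j\le j_0$ by $e^{(z-q)^2}K_{j_0}$, and multiply the sum by $B^{q-z}$. For $q\le q_1$, the norms on the two boundary lines are at most $e^{q^2}B^q(1+C2^{-j_0})$ and $CB^{q-1}2^{j_0m/2}$, with $C$ independent of $q$. Choosing $j_0$, then $B$, then $1/q$ large gives \eqref{eq:F0}.

\section{Optimality of the Exponents}\label{sec:lower}

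We first construct a response to $H$ consecutive actions that is large at the target actions but small on average under $\beta$. Let $\mathcal C_H$ be the convex hull of the products $p_1(u_1)\cdots p_H(u_H)$ with $p_j\in\mathcal B$, and let $\|g\|_2^2=b^H\int_{U^H}|g|^2$.

\begin{lemma}\label{lem:hard}
Suppose $0<q<q_0$ and $\gamma M(q)>1$. There is $c>0$ such that, for each $\delta\in(0,1)$, some $H\ge1$ and $g\in\mathcal C_H$ satisfy $\|g\|_2\le\delta$ and $\gamma^Hg(0)\ge c\delta^q$, with $g(0)$ real.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, there is an elementary $f$ with $\|f\|<1$ and $A=|f(q)(0)|>1/\gamma$. For $\lambda\in\mathbb R$, define
\[
g_\lambda(u_1,\dots,u_H)=\frac1{2\pi}\int_{\mathbb R}e^{z^2-\lambda z}\prod_{j=1}^Hf(z)(u_j)\,dy,
\]
where $z=x+\im y$. By Cauchy's theorem, this does not depend on $x\in[0,1]$.

Take $x=0$. Then $f(z)\in\mathcal B$, and the scalar weights have total absolute mass $1/(2\sqrt\pi)<1$. Hence $|g_\lambda|\le1$, and Riemann sums show that $g_\lambda$ is a uniform limit of elements of $\mathcal C_H$. Taking $x=1$ and using $e<2\sqrt\pi$ gives
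\[
\|g_\lambda\|_2<e^{-\lambda},\qquad|g_\lambda(0)|\le B^He^{-\lambda},
\]
where $B=\max\{2,\sup_y|f(1+\im y)(0)|\}$. So $e^{q\lambda}g_\lambda(0)$ is integrable in $\lambda$, and Fourier inversion with $x=q$ gives
\[
\int_{\mathbb R}e^{q\lambda}g_\lambda(0)\,d\lambda=e^{q^2}\big(f(q)(0)\big)^H .
\]
The right side has modulus at least $A^H$. The values of $\lambda$ outside $[0,H\log B/(1-q)]$ contribute at most $1/q+1/(1-q)$. Since $(\gamma A)^H/H\to\infty$, there are $H_0$ and $\lambda>0$ with $\gamma^{H_0}|g_\lambda(0)|>e^{-q\lambda}$.

After approximation and multiplication by a unimodular constant, we obtain $g^0\in\mathcal C_{H_0}$ with $\|g^0\|_2\le e^{-\lambda}$ and $\gamma^{H_0}g^0(0)\ge e^{-q\lambda}$. The tensor product of $\lceil\log(1/\delta)/\lambda\rceil$ copies of $g^0$ proves the lemma with $c=e^{-q\lambda}$.
\end{proof}

We realize this response in a fully observed system by hiding a latent variable in a large state space, a device also used in offline RL lower bounds \cite{foster,jia}. The second case in the proof is the classical bump construction for regression with a passive design; see \cite{agt}.

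\begin{theorem}\label{thm:lower}
Fix $N,\gamma,m,k,L,b$ and $\nu\in\{0,1\}$, and let $\kappa>\kappa_\nu$. There is $c>0$ with the following property. For every $n$ and every possibly randomized estimator $\hat\theta\in\Theta=[-1,1]$ that uses $n$ transitions and the rewards of all agents, there is a problem on which
\[
\E[\Err_\nu(\hat\theta)]\ge cn^{-\kappa}.
\]
This problem satisfies Assumptions~\ref{as:cov}, \ref{as:smooth}, \ref{as:erg}, \ref{as:feat} and \ref{as:mix} with constants independent of $n$.
\end{theorem}
\begin{proof}
\emph{Common structure.} Choose $\eta\in(0,1]$ so that $U'=(1+\eta)U$ satisfies $p_0:=1-b\operatorname{vol}(U')>0$. At all states, let $\beta$ be uniform on the centered cube of volume $1/b$. The system starts at a state $o$, where $\pi_\theta(o)=\eta\theta e_1$ and $e_1$ is the first coordinate vector. Elsewhere $\pi_\theta=0$.

A \emph{run} leads from $o$ through stages $1,\dots,H$ to one of two terminal states, and then back to $o$. Agent $1$ receives $+1$ and $-1$ at the terminal states, and all other rewards vanish. An action outside $U'$ at $o$, or outside $U$ at a stage, sends the system to $o$. Every state thus moves to $o$ with probability at least $p_0$ under $\beta$. This gives Assumptions~\ref{as:erg} and \ref{as:mix}, with $\varrho=1-p_0$, and also $\rho^\beta(o)\ge p_0$.

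We use two hypotheses $\sigma=\pm1$. Let $\bar r_\sigma(a_0,\dots,a_H)\in[-\frac12,\frac12]$ be the mean terminal reward of a completed run given its actions. Under $\pi_\theta$, the hitting time $\tau_o(s)$ of $o$ is determined by the stage, and the reward collected before it does not depend on $\theta$. Hence
\begin{equation}\label{eq:Jsig}
J_\sigma(\theta)=\text{const}+A\gamma^H\bar r_\sigma(\eta\theta e_1,0,\dots,0),
\end{equation}
where $A=\gamma\E_{\rho^\beta}[\gamma^{\tau_o}]/(1-\gamma^{H+2})\ge\gamma p_0$ is the same for both hypotheses.

Suppose for now that only the actions, stages and terminal rewards are observed. Given the actions, the terminal rewards of different runs will be independent. Two $\pm1$ variables with means $x,x'\in[-\frac12,\frac12]$ have Kullback--Leibler divergence at most $2(x-x')^2$. At most $n$ runs start, so the divergence between the hypotheses is at most
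\begin{equation}\label{eq:KL}
2nb^{H+1}\int_{U'\times U^H}(\bar r_+-\bar r_-)^2 .
\end{equation}
We will make this at most $1/8$, so that Pinsker's inequality bounds the total variation distance by $1/4$. If the laws of the full observations are within $1/2$ in total variation, then, in the obvious notation,
\begin{equation}\label{eq:lecam}
\sum_\sigma\E_\sigma[\Err_{\nu,\sigma}(\hat\theta)]\ge\frac12\inf_\theta\sum_\sigma\Err_{\nu,\sigma}(\theta).
\end{equation}

\emph{Case $2\kappa_\nu<q_\nu$.} Choose $2\kappa_\nu<q'<q<\min\{2\kappa,q_\nu\}$. By \eqref{eq:M} and \eqref{eq:kappa}, $M(q)\ge M(q')^{q/q'}>1/\gamma$. Take $H$ and $g$ from Lemma~\ref{lem:hard} with $\delta=1/(4\sqrt n)$. Write $g=\sum_y\lambda_y\prod_jp_{y,j}$ as a finite convex combination, and let $\mu^{y,j}$ be a smooth family on $\mathbb D$ with mean function $p_{y,j}$.

Each run carries a latent pair $(y,\zeta)$. Let $c_0=\min\{L,1/4\}$. On leaving $o$, draw $y$ with probability $\lambda_y$ and, independently, $\zeta=\pm1$ with mean $c_0e_1^Ta_0$. At stage $j$, multiply $\zeta$ by an independent draw from $\mu^{y,j}_{a_j}$. After the update at stage $H$, choose the terminal reward with mean $\sigma\re\zeta$. Then
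\[
\bar r_\sigma=\sigma c_0(e_1^Ta_0)\re g(a_1,\dots,a_H),
\]
and \eqref{eq:KL} is at most $2n\|g\|_2^2\le1/8$.

To make the system fully observed, fix a Borel bijection $\iota$ from the set of latent pairs onto $\mathbb R/\mathbb Z$, and keys $\kappa'_1,\kappa'_2,\dots\in\mathbb R/\mathbb Z$. On entering stage $j$, draw a fresh label $x$ uniformly from $\{1,\dots,4n^2\}$, and let the state be
\[
(j,\;x,\;\iota(y,\zeta)+\kappa'_x).
\]
For fixed keys, the state determines $(y,\zeta)$, so this defines a Markov kernel. At each stage, the kernel is obtained from a smooth family by a randomization that does not depend on the action. It is therefore smooth. At $o$, smoothness follows from $c_0\le L$.

Now draw the keys independently and uniformly. Until a label repeats, the labels and third coordinates are independent uniform variables, independent of everything else observed. A repetition has probability at most $1/8$. Averaged over the keys, the two laws of the full observations are thus within $\frac18+\frac14+\frac18=\frac12$ in total variation.

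By \eqref{eq:Jsig}, $J_\sigma$ is affine with slope $\sigma\Delta$, where $\Delta=Ac_0\eta\gamma^Hg(0)\ge cn^{-q/2}$ does not depend on the keys. For both values of $\nu$, we get $\Err_{\nu,\sigma}(\theta)=\Delta(1-\sigma\theta)$, whose sum over $\sigma$ is $2\Delta$. By \eqref{eq:lecam}, some $\sigma$ and some fixed keys give an expected error of at least $\Delta/2\ge cn^{-\kappa}$.

\emph{Case $2\kappa_\nu=q_\nu$.} Take $H=0$, so that nothing is hidden. Let $\psi$ be smooth and supported in $U$, with $\psi(a)=e_1^Ta$ on $U/2$. For $0<h\le\eta$, set
\[
\bar r_\sigma(a)=c_1\big(\sigma h^k\psi(a/h)-\nu(e_1^Ta)^2\big).
\]
For a small $c_1$ independent of $h$, we have $|\bar r_\sigma|\le1/2$ on $U'$, and Assumption~\ref{as:smooth} holds. The bound \eqref{eq:KL} is at most $Cnh^{2k+m}\le1/8$ for $h=cn^{-1/(2k+m)}$. By \eqref{eq:lecam}, it suffices to show that $\sum_\sigma\Err_{\nu,\sigma}(\theta)\ge ch^{k-\nu}$ for all $\theta$.

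For $\nu=0$, compare $\theta$ with $\sigma h/(2\eta)$ under hypothesis $\sigma$. The terms involving $\theta$ cancel, and the sum is at least $Ac_1h^k$. For $\nu=1$ and $|\eta\theta|\le h/2$, we have $|\theta|\le1/2$ and $J_+'(\theta)-J_-'(\theta)=2Ac_1\eta h^{k-1}$. The sum is then at least $Ac_1\eta h^{k-1}$. For $\nu=1$ and $|\eta\theta|>h/2$, use $\theta'=-\operatorname{sign}\theta$ in the definition of $\Err_1$. Since $J_+'(\theta)+J_-'(\theta)=-4Ac_1\eta^2\theta$, the sum is at least $2Ac_1\eta h\ge ch^{k-1}$.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

The following example, in the spirit of \cite{maei,imani}, shows that the limit set of \cite{zz} can be disjoint from ours. Take one agent, $\mathcal S=\{0,1\}$, $r(s,a)=s$, $\pi_\theta(s)=\theta$ and $\Theta=[-1,1]$. Let $\beta$ be uniform on $[-3,3]$ and let $P(1|s,a)=(1+\sin a)/2$. All our assumptions hold, and
\[
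J(\theta)=\frac12+\frac{\gamma(1+\sin\theta)}{2(1-\gamma)} .
\]
Thus $\Lambda_0=\Lambda_1=\{1\}$, and both of our algorithms converge a.s. to the optimal policy in $\Theta$.

The compatible critic of \cite{zz} is $Q(s,a)=(a-\theta)w$. It vanishes at the target action, so its temporal difference fixed point solves
\[
\E\big[(a-\theta)\big(s-(a-\theta)w\big)\big]=0 .
\]
This gives the mean Actor direction $w=-\theta/(6+2\theta^2)$. The limit set of \cite{zz} is therefore $\{0\}$, although $J'(0)=\gamma/(2-2\gamma)>0$.

\section{CONCLUSIONS}\label{sec:concl}

We showed that agents that exchange only policy parameters can learn stationary and globally optimal deterministic policies from one off-policy trajectory, without a model of the value function or regularity in the state. Under geometric mixing, the exponents $\kappa_1$ and $\kappa_0$ in \eqref{eq:kappa} are minimax optimal for every discount factor, so keeping the critics local does not reduce them. Our bounds do not determine the subpolynomial factors in the rates or the least amount of communication needed to attain them.

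\end{document}
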